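# A Short Proof of the Convergence Bound for the Differentially Private Theil-Sen Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Sarathy and Vadhan's finite-sample convergence bound for the differentially private Theil-Sen estimator. The hard step is a Berry-Esseen inequality for correlated slopes. We prove it by applying Stein's equation just beside the threshold at which the normal approximation is worst. There, the anti-concentration estimate that other proofs must work for is immediate.

**Keywords:** differential privacy, linear regression, U-statistics, Stein's method

## 1. Introduction

Medians are a natural basis for differentially private (DP) statistics (Dwork and Lei, 2009). For simple linear regression, Alabi et al. (2022) found that a private median of pairwise slopes works well on small datasets. Sarathy and Vadhan (2022), henceforth SV, explained this with a convergence bound for the variant `DPWideTS`. Their bound keeps the exact variance and the Gaussian quantile of the non-private analysis, so it requires a normal approximation with a rate. Most of their proof is spent on that approximation.

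This paper makes two contributions.

1. We prove the normal approximation in under a page. The proof uses no projection, smoothing, recursion, Fourier analysis or quoted limit theorem.
2. We deduce an explicit error bound that holds at every sample size. SV's main theorem and its special case follow from it.

### 1.1. Simple linear regression

The data follow $y_i=\beta_0+\beta_1x_i+e_i$ for $i\in[n]$, and the goal is to estimate $\beta_1$. Our assumptions are those of SV.

**Assumption 1.1.** The $x_i$ are deterministic and take at least two values.

**Assumption 1.2.** The $e_i$ are i.i.d. from a continuous, symmetric distribution $F_e$ with mean zero.

### 1.2. Overview of results

Theorem 4.2 is SV's main theorem. Informally, if Sen's U-statistic at $\beta_1+z$ has a mean that lies sufficiently many standard deviations below zero, then `DPWideTS` is likely to be within $z+\theta$ of $\beta_1$. Here $\theta$ is the widening parameter of the private median.

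The simplification rests on one observation. To compare a standardized sum $W$ with a Gaussian at a threshold $t$, Stein's method needs $W$ to be unlikely to fall near $t$. But only the worst threshold matters. If $t^*$ maximizes $\Pr[W\ge t]-\Phi(-t)$, then $W$ gives an interval $[u,t^*)$ no more mass than the Gaussian does, since otherwise $u$ would be worse than $t^*$. Table 1 shows what this replaces.

| Proof | Ingredients of the normal approximation |
|---|---|
| SV | Linear projection, variance comparison, two quoted remainder bounds, a quoted randomized concentration inequality, and the classical Berry-Esseen theorem |
| Existing Stein arguments for local dependence | Stein's equation and decoupling, plus either a concentration inequality or a smoothed indicator and a recursive inequality |
| This paper | Stein's equation and decoupling, at one threshold |

*Table 1: Three routes to Theorem 4.4.*

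### 1.3. Related work

The reduction from the estimator to a U-statistic is due to Sen (1968) and, in the private setting, to SV. We keep that outline.

The inequality in Theorem 4.4 is not new. Up to its constant, it follows from Rinott's (1994) theorem on dependency graphs, or from Corollary 2.7 of Chen and Röllin (2010). Quoting either would only move the difficulty elsewhere. Chen and Röllin describe the two established ways of controlling the mass near the threshold: concentration inequalities (as in Chen and Shao, 2004) and recursive inequalities (Rinott and Rotar, 1997; Raič, 2003). Our proof needs neither.

Several ingredients are borrowed. The differential equation is Stein's (1972). The decoupling is the standard one for local dependence (Barbour, Karoński and Ruciński, 1989). Splitting a sum into independent subsums, which we use for a boundary term, goes back to Hoeffding (1963) and Janson (2004).

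Looking at the point of largest discrepancy is also classical in the proof of Esseen's smoothing inequality (see Vershynin, 2026), and extremal thresholds appear in work on the optimal Berry-Esseen constant (He and Cheng, 2026). We have not seen this idea used to remove the concentration step from Stein's method.

*Recent work.* Janisch and Lehéricy (2022), Cai, Shao and Zhang (2026), and Janisch (2026) treat dependency graphs with unbounded summands, which we do not need. Miglioli and Awan (2025) apply such results to incomplete U-statistics.

## 2. Preliminaries

We write $\Phi$ and $\varphi$ for the standard normal cdf and density. Recall that $\Phi$ is $\tfrac12$-Lipschitz and $|\Phi''|\le\tfrac14$.

Let $S$ be a set of $N$ pairs $I=\{i,j\}\subseteq[n]$ with $x_i\ne x_j$. Let $k$ be the largest number of pairs containing any one index, and put
$$\nu=2N/k.$$
SV's analysis takes $N=nk/2$ (their Lemma C.2.3), that is, $\nu=n$. We allow any $S$.

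Write $I\sim J$ if $I\cap J\neq\emptyset$, including the case $I=J$. Each $I$ satisfies $I\sim J$ for fewer than $2k$ pairs $J\in S$. The slopes and their counting function are
$$s_{\{i,j\}}=\frac{y_j-y_i}{x_j-x_i},\qquad C(w)=\#\{I\in S:s_I\le w\}.$$
Since $F_e$ is continuous, almost surely the slopes are distinct and avoid any given value.

## 3. `DPWideTS` Algorithm

The Theil-Sen estimator is the median of the slopes. `DPWideTS` replaces this median by the widened exponential mechanism (McSherry and Talwar, 2007; Alabi et al., 2022), run with privacy parameter $\varepsilon/k$.

**Definition 3.1.** Given $\varepsilon,R,\theta>0$, the `DPWideTS` estimate $\tilde\beta_1$ has density on $[-R,R]$ proportional to $\exp(-\varepsilon\rho(r)/2k)$, where
$$\rho(r)=\Big\lfloor\min_{|w-r|\le\theta}|C(w)-N/2|\Big\rfloor .$$

Throughout, we assume $\beta_1\in[-R+\theta,R-\theta]$, so $R\ge\theta$. We abbreviate
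$$\Lambda=\frac{1+\ln(R/\theta)}{\varepsilon},\qquad \eta=\min(\varepsilon,1).$$

## 4. Convergence Bound for `DPWideTS`

**Definition 4.1 (Sen, 1968).** For $z\in\mathbb R$, let
$$U_z=\frac1N\sum_{I\in S}\operatorname{sign}(s_I-\beta_1-z),\qquad \mu(z)=\mathrm E[U_z],\qquad \sigma^2(z)=\mathrm{Var}[U_z].$$

The function $\mu$ is non-increasing, and $\mu(0)=0$.

**Theorem 4.2 (Convergence bound).** *Let $p\in(0,1)$, and let $(q,\kappa,c)$ be one of*
$$\text{(a) }(p/4,\ 4,\ 3100),\qquad\text{(b) }(p/2,\ 4,\ 3100+16\Lambda),\qquad\text{(c) }(p/2,\ 8,\ 3100).$$
*Suppose $\nu$ exceeds a threshold depending only on $\varepsilon$, $p$ and $R/\theta$. Then with probability at least $1-p$, we have $|\tilde\beta_1-\beta_1|\le z+\theta$ for every $z$ satisfying*
$$\frac{-\mu(z)-\frac{\kappa\ln(4R/p\theta)}{\varepsilon\nu}}{\sigma(z)}\ \ge\ \Phi^{-1}\Big(1-q+\frac{c}{\nu^2\sigma^3(z)}\Big).\tag{1}$$

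Condition (1) includes the requirement that both sides are defined and finite. With $\nu=n$, the three cases relate to SV as follows.

- Case (a) is their Theorem 4.0.2 as they restate and prove it in their Appendix D.
- Case (b) is the form in their main text, which has $p/2$ and misprints $-\mu(z)$ as $\mu(z)$. Here our $c$ depends on $\varepsilon$ and $R/\theta$, which their statement fixes before choosing $c$.
- Case (c) shows that $c$ is absolute even for $p/2$ when $\kappa=8$. This is the value that privacy parameter $\varepsilon/k$ produces, and the one SV use in their Appendix E.

For unbalanced $S$, one cannot replace $\nu$ by $n$. For example, if $S$ is a single pair, then $\rho\equiv0$ and the output is uniform on $[-R,R]$ however large $n$ is.

### 4.1. Overview of analysis

Theorem 4.2 follows from a bound with no condition on the sample size. Let $D$ be a random variable, independent of the data, with
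$$\Pr[D\ge d]=\min\big\{1,\tfrac R\theta e^{-\varepsilon\nu d/8}\big\}.$$
This shifted exponential describes the rank error due to privacy. It is nonnegative, with mean $8\Lambda/\nu$ and variance $64/(\varepsilon\nu)^2$.

**Theorem 4.3.** *Let $z>0$, $\mu=\mu(z)$ and $\sigma=\sigma(z)>0$. Then each of $\Pr[\tilde\beta_1>\beta_1+z+\theta]$ and $\Pr[\tilde\beta_1<\beta_1-z-\theta]$ is at most*
$$\mathrm E\,\Phi\Big(\frac{\mu+D}{\sigma}\Big)+\frac{3076}{\nu^2\sigma^3}+\exp\Big(-\eta\Big(\frac{\nu|\mu|}{16}-\Lambda\Big)\Big).\tag{2}$$

The proof has two steps.

1. Comparing the mechanism's density on two intervals bounds the error probability in terms of $U_z$ (Appendix A).
2. A normal approximation for $U_z$ (Appendix B) turns this into (2) (Appendix C).

The last term of (2) covers the event that the *sample* median leaves $[-R+\theta,R-\theta]$. SV's utility theorem assumes that this does not happen (their Assumption B.0.2). We assume only that $\beta_1$ lies in the interval.

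### 4.2. Finite-sample convergence of the U-statistic

**Theorem 4.4.** *For each $I\in S$, let $X_I$ be a function of $(e_i)_{i\in I}$ with $\mathrm E X_I=0$ and $|X_I|\le b$. If $W=\sum_IX_I$ has variance $1$, then for all $t\in\mathbb R$,*
$$\Pr[W\ge t]\le\Phi(-t)+96Nk^2b^3.$$

For $W=(U_z-\mu(z))/\sigma(z)$ we may take $b=2/(N\sigma(z))$. The error term is then $3072/(\nu^2\sigma^3(z))$. Applying the theorem to $-W$ as well recovers SV's two-sided Theorem 4.2.1, for every $n$.

## 5. Evaluating the Bound for the Special Case

Suppose that $\lfloor n/2\rfloor$ of the $x_i$ equal $0$ and the rest equal $\Delta_x>0$. Let $S$ consist of all pairs with different $x$-values, and let $F_e=\mathcal N(0,\sigma_e^2)$. We recover SV's Theorem 1.2.1.

**Theorem 5.1.** *Let $p\in(0,1)$, $t=\Phi^{-1}(1-p/8)$, $L=\ln(4R/p\theta)$, and*
$$\tau=t\sqrt{\frac4{3n}}+\frac{8L}{\varepsilon n}.$$
*There is an absolute constant $c_0$ such that if $\tau\le1/c_0$ and $\sqrt n\ge c_0\max\{1/p,\ L/(\varepsilon t)\}$, then with probability at least $1-p$,*
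$$|\tilde\beta_1-\beta_1|\le\frac{\sqrt\pi\,\sigma_e}{\Delta_x}\big(\tau+O(\tau^{3/2})\big)+\theta .$$

## 6. Conclusion

The convergence bound for `DPWideTS` follows from a density comparison and one use of Stein's equation at a well-chosen threshold. We have not optimized the constants. Reducing them enough to be informative on very small datasets would be useful future work.

## Appendix A. Widened Exponential Mechanism

**Lemma A.1.** *Fix $z>0$ and a dataset with distinct slopes. Put $A=C(\beta_1+z)-\lceil N/2\rceil$ and $B=C(\beta_1+z)-C(\beta_1)$. Then, over the randomness of the mechanism,*
$$\Pr[\tilde\beta_1>\beta_1+z+\theta]\le\frac R\theta\exp\Big(-\frac{\varepsilon\min(A,B)}{2k}\Big).$$

*Proof.* The claim is trivial unless $A>0$ and $\beta_1+z+\theta<R$, so assume both. Let $w$ be the larger of $\beta_1$ and the $\lceil N/2\rceil$-th smallest slope. Then $\beta_1\le w\le\beta_1+z$, so $[w-\theta,w+\theta]\subseteq[-R,R]$.

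On this interval, which has length $2\theta$, we have $\rho\le C(w)-\lceil N/2\rceil=\max(0,A-B)$. On $(\beta_1+z+\theta,R]$, which has length at most $2R$, we have $\rho\ge A$. The ratio of the two masses gives the claim, since $A-\max(0,A-B)=\min(A,B)$. ∎

## Appendix B. Finite-Sample Convergence of the U-Statistic

*Proof of Theorem 4.4.* Put $a=3kb$ and $K=2kNb^2$. Sums over $I\sim J$ run over ordered pairs and have at most $2kN$ terms. Disjoint pairs give independent summands, so
$$1=\sum_{I\sim J}\mathrm E[X_IX_J]\le K.\tag{3}$$
Let $H(t)=\Pr[W\ge t]-\Phi(-t)$. We must show that $\sup H\le16Ka$, and we may assume $\sup H>0$.

**Step 1: the threshold.** The function $H$ is upper semicontinuous and tends to $0$ at $\pm\infty$, so it attains its maximum at some $t^*$. Set $t=t^*-a$. The inequality $H(t-a)\le H(t+a)$ says that
$$\Pr[t-a\le W<t+a]\le\Phi(t+a)-\Phi(t-a)\le a.\tag{4}$$
Also $H(t^*)\le H(t)+a\le H(t)+Ka$. It therefore suffices to prove $H(t)\le15Ka$.

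**Step 2: Stein's equation.** Define
$$f(w)=\frac{\Phi(\min(w,t))\,\Phi(-\max(w,t))}{\varphi(w)},\qquad g(w)=wf(w)+\Phi(-t)-\mathbf 1\{w\ge t\}.$$
Then $f$ is continuous, $f'=g$ away from $t$, and $H(t)=\mathrm E[Wf(W)-g(W)]$. Moreover,
$$0\le f(w)\le\frac{\Phi(-|w|)}{\varphi(w)}=\int_0^\infty e^{-|w|u-u^2/2}\,du\le\min\Big(2,\frac1{|w|}\Big).$$
Hence $|g|\le2$, and $f$ is $2$-Lipschitz. For any random variable $V$ with $|V-W|\le a$,
$$|g(V)-g(W)|\le|V-W|f(V)+|W|\,|f(V)-f(W)|+\mathbf 1\{t-a\le W<t+a\}.$$
By (4) and $\mathrm E|W|\le1$, it follows that
$$\mathrm E|g(V)-g(W)|\le5a.\tag{5}$$

**Step 3: decoupling.** Let $Y_I=\sum_{J:J\sim I}X_J$ and $V_I=W-TY_I$, where $T$ is uniform on $[0,1]$ and independent of the data. Since $X_I$ is centered and independent of $W-Y_I$,
$$\mathrm E[X_If(W)]=\mathrm E\big[X_I\big(f(W)-f(W-Y_I)\big)\big]=\mathrm E[X_IY_I\,g(V_I)].$$
Summing over $I$ and using (3) gives
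$$H(t)=\sum_{I\sim J}\Big(\mathrm E[X_IX_J\,g(V_I)]-\mathrm E[X_IX_J]\,\mathrm E[g(W)]\Big).$$
Let $W_{IJ}$ be $W$ without the summands whose pair meets $I\cup J$. It is independent of $(X_I,X_J)$, so the $(I,J)$ term equals
$$\mathrm E\big[X_IX_J\big(g(V_I)-g(W_{IJ})\big)\big]+\mathrm E[X_IX_J]\;\mathrm E\big[g(W_{IJ})-g(W)\big].$$
As $|I\cup J|\le3$, at most $3k$ summands were removed. Thus both $W_{IJ}$ and $V_I$ are within $a$ of $W$. By (5), the term is at most $b^2(10a+5a)$. Summing gives $H(t)\le15Ka$. ∎

## Appendix C. Finite-Sample Convergence Bound for `DPWideTS`

Write $\mu=\mu(z)$, $\sigma=\sigma(z)$ and $\delta=1/(\nu^2\sigma^3)$. The variance of $NU_z$ is a sum of at most $2kN$ covariances, each at most $1$. So $\sigma^2\le4/\nu$, which gives
$$\frac1{\nu\sigma}\le4\delta\qquad\text{and}\qquad\delta\ge\frac1{8\sqrt\nu}.\tag{6}$$

*Proof of Theorem 4.3.* Negating every $y_i$ negates $\beta_1$, preserves the noise distribution, and reflects the density of $\tilde\beta_1$ (up to finitely many points). It therefore suffices to bound the upper tail. By Lemma A.1, that tail is at most $\mathrm E\psi(A)+\mathrm E\psi(B)$, where
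$$\psi(x)=\min\{1,\tfrac R\theta e^{-\varepsilon x/2k}\}=\Pr[D\ge2x/N].$$

Almost surely $C(\beta_1+z)=N(1-U_z)/2$, so $2A/N\ge-U_z-1/N$. Conditioning on $D$ and applying Theorem 4.4,
$$\mathrm E\psi(A)\le\Pr[U_z\ge-D-1/N]\le\mathrm E\,\Phi\Big(\frac{\mu+D}\sigma\Big)+\frac1{2N\sigma}+3072\delta.$$
Since $2N\ge\nu$, (6) bounds the middle term by $4\delta$. This accounts for the first two terms of (2).

For $B$, split $S$ greedily into $2k$ classes, each consisting of disjoint pairs. Then $B=\sum_{j=1}^{2k}B_j$, where each $B_j$ is a sum of independent indicators. Since $1-e^{-\eta}\ge\eta/2$, we have $\mathrm Ee^{-\eta B_j}\le e^{-\eta\mathrm EB_j/2}$. Also $\psi(B)\le\psi(B)^{\eta/\varepsilon}\le e^{\eta\Lambda-\eta B/2k}$. Hölder's inequality now gives
$$\mathrm E\psi(B)\le e^{\eta\Lambda}\prod_{j=1}^{2k}\big(\mathrm Ee^{-\eta B_j}\big)^{1/2k}\le e^{\eta\Lambda-\eta\mathrm EB/4k}.$$
Finally, $\mathrm EB=N(\mu(0)-\mu(z))/2=k\nu|\mu|/4$, which gives the third term. ∎

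*Proof of Theorem 4.2.* The events $\{|\tilde\beta_1-\beta_1|\le z+\theta\}$ are nested in $z$. So it suffices to fix one $z$ satisfying (1) and show that (2) is at most $p/2$. With $m=\kappa\ln(4R/p\theta)/(\varepsilon\nu)>0$, condition (1) reads
$$\Phi\Big(\frac{\mu+m}\sigma\Big)+c\delta\le q<\frac12.\tag{7}$$
Thus $\mu<0$, so $z>0$. Also $\delta\le1$, so $\nu\sigma\ge\nu^{1/3}$, and hence $\nu|\mu|\ge\Phi^{-1}(1-q)\,\nu^{1/3}$. By (6), the last term of (2) is then at most $\delta$ for large $\nu$. It remains to check that
$$\mathrm E\,\Phi\Big(\frac{\mu+D}\sigma\Big)+3077\delta\le\frac p2.\tag{8}$$

For cases (a) and (b), the Lipschitz bound gives
$$\mathrm E\,\Phi\Big(\frac{\mu+D}\sigma\Big)\le\Phi\Big(\frac\mu\sigma\Big)+\frac{4\Lambda}{\nu\sigma}.$$
In case (a), the last term is at most $4\Lambda\nu^{-1/3}\le p/4$ for large $\nu$. In case (b), it is at most $16\Lambda\delta$ by (6). In both cases (7) implies (8).

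In case (c) we have $\mathrm ED\le m$. Taylor expansion about $\mathrm ED$ gives
$$\mathrm E\,\Phi\Big(\frac{\mu+D}\sigma\Big)\le\Phi\Big(\frac{\mu+m}\sigma\Big)+\frac{\mathrm{Var}D}{8\sigma^2}.$$
The last term equals $8\sigma\delta/\varepsilon^2$, which is at most $\delta$ once $\nu\ge256/\varepsilon^4$. Again (7) implies (8). ∎

## Appendix D. Evaluating the `DPWideTS` Bound for the Special Case

*Proof of Theorem 5.1.* Here $N=\lfloor n/2\rfloor\lceil n/2\rceil$, $\nu=2\lfloor n/2\rfloor$, and $\mu(z)=1-2\Phi\big(z\Delta_x/(\sqrt2\sigma_e)\big)$. Put $M=\tau+\tau^{3/2}$ and choose $z$ with $\mu(z)=-M$. Expanding $\Phi^{-1}$ about $1/2$ gives
$$z=\frac{\sqrt\pi\sigma_e}{\Delta_x}\big(M+O(M^3)\big),$$
which has the required form. We show that (2) is at most $p/2$.

Each pair meets $n-2$ others. At $z=0$, the signs of two such overlapping pairs have expected product $\mathrm E(1-2F_e(e_1))^2=1/3$. Moving from $0$ to $z$ changes each sign by $M$ in expected absolute value, so their covariance is $1/3+O(M)$. Since $t\ge1$, we have $1/n\le\tau^2$, and therefore
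$$\sigma^2=\frac4{3n}\big(1+O(\tau)\big).$$

Let $m=8L/(\varepsilon\nu)$. For large $c_0$, we have $t\sigma+m=\tau+O(\tau^2)\le M$. So the first term of (2) is at most $\Phi(-t)+\Pr[D>m]=p/8+p/4$.

The second term is $O(n^{-1/2})$, which is at most $p/16$ for large $c_0$.

For the third term, note that $\nu M\ge t\sqrt n/2\ge(c_0/2)\max\{1/p,\ L/\varepsilon\}$ and $\Lambda\le L/\varepsilon$. For large $c_0$ these give $\Lambda\le\nu M/32$ and $\eta\nu M/32\ge2\ln(4/p)$. The third term is thus at most $(p/4)^2\le p/16$.

The three bounds sum to $p/2$. ∎
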